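\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{\bf The Price of Proxies: Multi-step Screening\\ When Some Predictors Are Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One irrelevant predictor that closely imitates a combination of relevant ones can defeat the Lasso, and with it every procedure that screens by the Lasso. We determine what $m$ such proxies cost. Take a well-conditioned Gaussian design with $p$ columns, and let an adversary who sees it replace any $m$ columns by arbitrary vectors. For $q$-sparse regression with $m\le q$, we give a polynomial-time multi-step screening procedure that needs only $n=O(qm\log p)$ observations, however strong the collinearity. It attains squared prediction error $O(\sigma^2qm\log p/n)$ and returns $O(qm)$ variables that include every relevant one above a beta-min level. Under a further identifiability margin it recovers the true signs. The best earlier bound, of order $(q^4+q^2m)\log p$, required Gaussian proxies. We also prove a low-degree lower bound. Under the low-degree hypothesis, it shows that the sample size $qm$ is optimal for polynomial-time screening up to logarithmic factors, although exhaustive search needs only $O(q\log p)$ observations on the same instances.
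\end{abstract}

\section{Introduction}

The Lasso (Tibshirani, 1996) selects the true sparse model only under an irrepresentable condition (Zhao and Yu, 2006). Multi-step methods weaken this requirement by fitting a sequence of weighted Lasso problems (B\"uhlmann and Meier, 2008; Zhang, 2010). Yang, Zhu and George (2018) introduced one such method, the Multi-step Screening Procedure (MSP), for data in which irrelevant predictors are strongly correlated with relevant ones. Their test design is a well-conditioned Gaussian matrix together with one extra column that nearly equals a combination of other columns, mostly relevant ones. We call such a column a \emph{proxy}.

The theory for MSP assumes a restricted eigenvalue condition (Bickel, Ritov and Tsybakov, 2009) on the whole design, proxy included. That condition deteriorates as the proxy improves, and so does the method. With a good enough proxy, the first step of MSP discards a relevant variable for every value of its penalty (Proposition~\ref{prop:fail}). This leaves open the question raised by the test design. Can a tractable method withstand arbitrarily good proxies, and how many?

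Some assumption on the design is needed, since there are conditional hardness results for general ill-conditioned problems (Zhang, Wainwright and Jordan, 2014; Lin, Mirrokni and Woodruff, 2026). Positive results are known when the support is random (Chandrasekaran, Meka and Stavropoulos, 2025), and when the irrelevant columns are decorrelated from the relevant ones (Buhai, 2025). A proxy built from the relevant variables fits neither setting. Searching for the positions of $m$ proxies takes time $p^{m}$.

The closest work is that of Kelner, Koehler, Meka and Rohatgi on Gaussian designs whose covariance has $m$ outlying eigenvalues. This class includes designs with $m$ jointly Gaussian proxies. For known covariance, their polynomial-time bound contains a term $q^{O(q)}m$ (Kelner et al., 2023). For unknown covariance, their rescaled Lasso is guaranteed to work with $O\{(q^4+q^2m)\log p\}$ observations (Kelner et al., 2024). The latter paper, and Buhai, Ding and Tiegel (2024), also give evidence that a single small eigenvalue can force efficient methods to use about $q^2$ observations. Counting eigenvalues is therefore not expected to give a subquadratic bound.

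We propose Proxy-Robust Screening (PRS) and prove the following.
\begin{itemize}
\item[(1)] PRS runs in polynomial time and succeeds with $O(qm\log p)$ observations. This is linear in the sparsity and does not depend on the degree of collinearity.
\item[(2)] Screening and prediction require no assumption on the proxies. Their positions are unknown, they may be relevant or irrelevant, and they may be arbitrary functions of the rest of the design.
\item[(3)] Under the low-degree hypothesis, no polynomial-time method screens with $qm/(\log p)^3$ observations, for any $m\le q/2$. For $m\le(q/2)^{1/2}$ this holds even if all proxies are irrelevant.
\end{itemize}
Thus, up to logarithms and subject to that hypothesis, each proxy costs an efficient method as many observations as the whole regression would cost without proxies.

Section 2 describes PRS and its relation to earlier methods. Section 3 states its guarantees and Section 4 states the lower bound. All proofs are in the Supplementary Material at the end.

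\section{Method}

The model is
\[ y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \]
where $X$ is $n\times p$ with $p\ge5$, $\sigma\ge0$, and $\epsilon$ is independent of $X$. The support $S$ of $\beta$ has at most $q$ elements. An unknown set $D$ of at most $m$ indices marks the proxies, and the other columns are called \emph{clean}. We assume $1\le m\le q$, which can be arranged by enlarging $q$.

Put $Z=X/\sqrt n$ and $C=Z^\T Z$. We write $v_T$ for the vector that equals $v$ on $T$ and vanishes elsewhere. For a matrix $M$, $\|M\|$ is the operator norm, $\|M\|_F$ the Frobenius norm and $\|M\|_1=\sum_{ij}|M_{ij}|$.

We first show that one proxy is enough to break Lasso screening.

\begin{prop}\label{prop:fail}
Let $X_1,X_2$ be linearly independent with norm $\sqrt n$, and let $e$ lie in the span of $X_4,\dots,X_p$. Let $X_3$ be $X_1+X_2+\nu e$ rescaled to norm $\sqrt n$, and let $y=X_1+X_2$. For all sufficiently small $\nu>0$, every Lasso solution $b$, at every positive penalty, has $b_1b_2=0$.
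\end{prop}

If $p\ge n+3$ and the other columns and $e$ are generic, any $n$ columns of this design are linearly independent. For $n\ge4$ the true model is then identifiable, and there is no noise. MSP still cannot find it, because it never restores a deleted variable. Related failures of the Lasso appear in Kelner et al.\ (2021).

PRS therefore studies the design before it looks at the response. It learns a small subspace that approximates all sparse near-dependencies among the columns, and it lowers the penalty on the variables involved.

Two constants $0<\kappa\le1\le\Lambda$ describe the clean columns (Section 3). The letters $K,K_1,K_2,K_3$ denote constants that depend only on $\kappa$ and $\Lambda$, and $K$ may change from line to line. With $K_1$ a large even integer, set
\[ s=K_1qm,\qquad \rho=2/\sqrt s,\qquad \tau=6\sqrt\Lambda/\kappa . \]
The procedure also takes a penalty $\lambda>0$ and a numerical tolerance $\delta\in(0,1]$. For weights $w\in(0,1]^p$, let $W=\diag(w)$ and $H=\{j:w_j<1\}$, and define the norm
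\[ N_w(v)=\big(\|Zv\|_2^2+\delta^2\|v\|_2^2+\rho^2\|Wv\|_1^2\big)^{1/2}. \]
A long vector with $N_w(v)\le1$ is an approximately sparse near-dependency.

\begin{itemize}
\item {\bf Step 1 (filtering).} Start with scores $c=0\in\R^p$, and let $J=\{j:c_j=1\}$. Compute
\[ \omega=\max\{\tr(CM): M\succeq0,\ \tr M=1,\ \|M\|_1\le m,\ M_{jj}=0\text{ for }j\in J\}, \]
with $\omega=0$ if $J$ contains every index. If $\omega\le4\Lambda$, go to Step 2. Otherwise add to $c$ the largest multiple of the diagonal of the maximizer that keeps all scores at most $1$. Update $J$ and repeat.

\item {\bf Step 2 (learning the dependencies).} Keep a list of vectors, initially empty. Let $\mL$ be the span of the list and of $\{e_j:j\in J\}$. Let $r=\dim\mL$, let $Q$ be a $p\times r$ orthonormal basis of $\mL$, and let $P=QQ^\T$. Repeat the following round.
\begin{itemize}
\item[(a)] Reset $w=(1,\dots,1)$. While some $j$ has
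\[ \ell_j:=w_j^2\,e_j^\T Q\{Q^\T(W^2+\delta^2I)Q\}^{-1}Q^\T e_j>\frac1{100q}, \]
halve that $w_j$.
\item[(b)] Compute, as in Lemma~\ref{lem:lift}, a $p\times r$ matrix $V$ such that
\begin{equation}\label{eq:lift}
\begin{array}{l}
N_w(V\theta)\le\|\theta\|_2\text{ for all }\theta\in\R^r,\text{ and}\\
\text{for each }v\text{ there is }\theta\text{ with }PV\theta=Pv,\ \|\theta\|_2\le3\sqrt r\,N_w(v).
\end{array}
\end{equation}
\item[(c)] Form $p+1$ candidates. For each $j$, take a maximizer of $e_j^\T(I-P)v$ subject to $N_w(v)\le1$. Take also $V\theta$, where $\theta$ is a leading unit right singular vector of $(I-P)V$.
\item[(d)] If every candidate is within Euclidean distance $2\tau$ of $\mL$, go to Step 3. Otherwise add to the list one candidate that is farther away. Then delete, one at a time, any listed vector at distance less than $\tau$ from the span of the remaining ones and $\{e_j:j\in J\}$.
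\end{itemize}
When $r=0$, all weights equal $1$ and $V\theta$ is read as $0$.

\item {\bf Step 3 (screening).} With the final weights, compute
\[ \hat\beta=\arg\min_b\Big\{\frac1{2n}\|y-Xb\|_2^2+\frac{\delta^2}2\|b\|_2^2+\lambda\|Wb\|_1\Big\}, \]
and set $\mA=H\cup\{j:|\hat\beta_j|>K_2\lambda\sqrt{qm}\}$.

\item {\bf Step 4 (backward deletion).} Retain $j\in\mA$ if removing it alone from the least squares fit on $\mA$ raises the residual sum of squares by more than $6\sigma^2\log p$. Return the least squares estimate $\tilde\beta$ on the retained variables.
\end{itemize}

\subsection{Relationship to other methods}

Like MSP, PRS reweights an $l_1$ penalty and uses backward deletion to keep its working set small. In Step 2, however, the objects screened are dependencies among the predictors. No variable is discarded until they have been learned.

Kelner et al.\ (2024) also compute weights from $X$ alone, by solving one convex program per coordinate. The first $p$ candidates in Step 2(c) follow that idea. Such programs control an $l_\infty$ norm. Converting this to $l_2$ control on $q$ coordinates loses a factor $\sqrt q$, and leads to a sample size of at least $q^2$. We convert only on the $m$ proxies, at a loss of $\sqrt m$, and let the conditioning of the clean columns control the other coordinates.

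For this to work, the dependencies already found must be subtracted without destroying approximate sparsity. The matrix $V$ does so, at a second loss of $\sqrt m$. The last candidate in Step 2(c) makes the two losses add instead of multiply, which gives $qm$ instead of $qm^2$.

Several tools are borrowed. Step 1 combines the relaxation of d'Aspremont et al.\ (2007) with the charging argument of Bar-Yehuda and Even (1981). Reducing leverages by reweighting few rows is due to Cohen et al.\ (2015). Lemma~\ref{lem:lift} is a constructive relative of the Kadec--Snobar projection theorem, and uses $D$-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970). The volume argument for termination resembles that of Awerbuch and Kleinberg (2008).

\section{Theoretical results}

The two design conditions concern only the clean columns. Call $u\in\R^p$ clean if $u_D=0$.
\begin{enumerate}
\item[] (C.1) Subspace eigenvalue condition: for $i\in\{1,m\}$, every space spanned by at most $5i$ clean $s$-sparse vectors has a subspace of codimension less than $i$ on which $\|Zu\|_2\ge\kappa\|u\|_2$.
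\item[] (C.2) Upper eigenvalue condition: $\tr(CM)\le\Lambda$ for every $M\succeq0$ supported on $D^c\times D^c$ with $\tr M\le1$ and $\|M\|_1\le m$.
\end{enumerate}
For $i=1$, (C.1) is the usual sparse eigenvalue condition. For $i=m$, the span may involve $5ms$ coordinates, far more than $n$, so it may meet the kernel of $Z$. The condition says that only a few of its directions are bad. This holds at the same sample size as the case $i=1$, and that fact is what lets us treat adversarial proxies.

\begin{prop}\label{prop:gauss}
Let $X^0$ have independent $N(0,\Sigma)$ rows with $4\kappa^2I\preceq\Sigma\preceq(\Lambda/2)I$, and let $n\ge K_3qm\log p$. With probability at least $1-p^{-2}$, every matrix $X$ that differs from $X^0$ only on a set $D$ of at most $m$ columns satisfies (C.1) and (C.2).
\end{prop}

The next result describes the weights produced by Step 2. Write $\|v\|_\delta^2=\|Zv\|_2^2+\delta^2\|v\|_2^2$.

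\begin{prop}\label{prop:design}
Under (C.1) and (C.2), Step 1 solves at most $4m+1$ semidefinite programs, and Step 2 ends within $4m\log_2(1/\delta)+1$ rounds. The final weights satisfy $|H|\le3200qm$. For all $v\in\R^p$ and all $T$ with $|T|\le q$,
\begin{align}
\|(Wv)_T\|_1&\le\tfrac14\|Wv\|_1+K\sqrt{qm}\,\|v\|_\delta,\label{eq:nsp}\\
\|Wv\|_\infty&\le K\big\{\|v\|_\delta+\|Wv\|_1/\sqrt{qm}\big\}.\label{eq:sup}
\end{align}
\end{prop}

The main theorem gives an error bound and sure screening in the sense of Fan and Lv (2008). Its probability statement is conditional on $X$.

\begin{thm}\label{thm:main}
Assume (C.1) and (C.2). Let $\lambda\ge20\sigma(\Lambda\log p/n)^{1/2}$ and $\delta\|\beta\|_2\le\lambda$. With probability at least $1-2p^{-2}$,
\[ n^{-1/2}\|X(\hat\beta-\beta)\|_2\le K_2\lambda\sqrt{qm},\qquad
\max_{j\notin H}|\hat\beta_j-\beta_j|\le K_2\lambda\sqrt{qm}. \]
On this event $\mA\subseteq H\cup S$, so $|\mA|\le3201qm$, and $\mA$ contains every $j$ with $|\beta_j|>2K_2\lambda\sqrt{qm}$.
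\end{thm}

Exact selection needs more, since a proxy may duplicate a relevant variable. Let $\gamma_j$ be the least distance from $X_j$ to the span of at most $s$ other columns.
\begin{enumerate}
\item[] (C.3) Signal condition: every $j\in S$ has $|\beta_j|>2K_2\lambda\sqrt{qm}$ and $|\beta_j|\gamma_j>2\sigma(6\log p)^{1/2}$.
\end{enumerate}

\begin{thm}\label{thm:sign}
Add (C.3) to the assumptions of Theorem~\ref{thm:main}. With probability at least $1-4p^{-2}$, $\tilde\beta$ is the least squares estimate on $S$ and $\sign(\tilde\beta)=\sign(\beta)$.
\end{thm}

Combining these theorems with Proposition~\ref{prop:gauss} gives the result announced in the introduction.

\begin{coro}\label{coro:main}
Take $X^0$ as in Proposition~\ref{prop:gauss}, with $n\ge K_3qm\log p$. Let an adversary who knows $X^0$ and $\beta$ form $X$ by replacing any $m$ columns. Suppose $\sigma>0$, set $\lambda=20\sigma(\Lambda\log p/n)^{1/2}$, and let $\delta\|\beta\|_2\le\lambda$. With probability at least $1-1/p$,
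\[ n^{-1}\|X(\hat\beta-\beta)\|_2^2\le K\sigma^2qm\log p/n, \]
and $\mA$ is a set of at most $3201qm$ variables containing every $j$ with $|\beta_j|\ge K\sigma(qm\log p/n)^{1/2}$. On the same event, $\sign(\tilde\beta)=\sign(\beta)$ whenever (C.3) holds.
\end{coro}

\begin{rmk}
Collinearity enters only through the second part of (C.3). That part asks that each relevant variable be significant in least squares fits with $s+1$ columns. It is stronger than the margin needed by best subset selection, which involves $O(q)$ columns. If $\sigma=0$ and any $s+1$ columns are linearly independent, (C.3) holds for all small $\lambda$. PRS then recovers $\beta$ exactly from $O(qm\log p)$ observations.
\end{rmk}

\begin{rmk}
A round of Step 2 consists of $p$ second-order cone programs and polynomially many matrix operations (Lemmas~\ref{lem:weights} and~\ref{lem:lift}). The total work is polynomial in $n$, $p$ and $\log(1/\delta)$, so $\delta$ may be exponentially small. As is customary, we analyze exact solutions of the convex programs. PRS is much more expensive than the Lasso and its constants are not optimized. We make no claim about its numerical performance.
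\end{rmk}

\section{Computational lower bound}

We now show that the product $qm$ is needed even for Gaussian proxies. Let $q\to\infty$ with $1\le m\le q/2$, and put
\[ k=\lfloor q/2\rfloor,\qquad p=q^3+m^2,\qquad\sigma=q^{-2}. \]
Let $\mathcal M$ be the following class of regression models. The rows of $X$ are independent centered Gaussian vectors with unit variances and a common nonsingular covariance. Outside a set $D$ of size $m$, their coordinates are independent. The vector $\beta$ is $q$-sparse, with $\|\beta\|_2\le q$ and $\min_{j\in S}|\beta_j|\ge1/(2\sqrt q)$. Let $\mathcal M_0$ be the subclass in which all proxies are irrelevant, that is, $S\cap D=\emptyset$.

A procedure \emph{screens} a class if, in every model of the class, it returns at most $n/2$ indices that include $S$ with probability at least $1/2$. By Corollary~\ref{coro:main}, PRS screens $\mathcal M$ in polynomial time once $n\ge Kqm\log p$.

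We reduce from a testing problem in sparse canonical correlation. An observation is a pair $(z,x)$, where $z=(z_0,\dots,z_{m^2})$ and $x\in\R^{q^3}$. Under the null $\mathbb Q$, all coordinates of all observations are independent $N(0,1)$. Under the alternative $\mathbb P$, first draw a uniform $m$-subset $D$ of $\{1,\dots,m^2\}$ and an independent uniform $k$-subset $T$ of $\{1,\dots,q^3\}$. Put $u=1_{D\cup\{0\}}/\sqrt{m+1}$ and $v=1_T/\sqrt k$. The observations are then independent centered Gaussian vectors with
\[ \operatorname{cov}(z)=I,\quad\operatorname{cov}(x)=I,\quad\operatorname{cov}(z,x)=\varrho\,uv^\T, \]
where $\varrho\in(0,1)$ solves $\varrho^2/(1-\varrho^2)=(m+1)(\sigma^{-2}-1)$.

\begin{thm}\label{thm:lower}
(a) If $d(n'+d)\le km/2$, every polynomial $f$ of degree at most $2d$ in $n'$ observations satisfies
\[ |E_{\mathbb P}f-E_{\mathbb Q}f|\le5q^{-1/2}(\operatorname{var}_{\mathbb Q}f)^{1/2}. \]
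(b) A polynomial-time procedure that screens $\mathcal M$ with $n\ge4$ observations yields a polynomial-time test, using $2n+1$ observations, with size $o(1)$ and power at least $1/2-o(1)$. If $m^2\le q/2$, a procedure that screens $\mathcal M_0$ suffices.
\end{thm}

Theorem~\ref{thm:lower} is unconditional. To pass from polynomials to all efficient algorithms we need the following instance of the low-degree hypothesis (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019).
\begin{enumerate}
\item[] (LD) In the testing problem above, suppose that $|E_{\mathbb P}f-E_{\mathbb Q}f|=o\{(\operatorname{var}_{\mathbb Q}f)^{1/2}\}$ uniformly over polynomials of degree at most $(\log p)^2$. Then no polynomial-time test has power minus size bounded away from zero.
\end{enumerate}
This hypothesis is unproved, and some general formulations have counterexamples (Holmgren and Wein, 2021). We assume it only for this Gaussian family. Taking $d=\lceil(\log p)^2\rceil$ and $n'=2n+1$ in Theorem~\ref{thm:lower} gives the following.

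\begin{coro}
Under (LD), no polynomial-time procedure screens $\mathcal M$ with $4\le n\le qm/(\log p)^3$ observations. The same holds for $\mathcal M_0$ when $m^2\le q/2$.
\end{coro}

\begin{rmk}
The obstacle is computational. In the models produced by the reduction, the predictor covariance has least eigenvalue $1-\varrho\{m/(m+1)\}^{1/2}\ge1/(2m+2)$. When $n\ge Kq\log p$, best subset selection therefore has squared $l_2$ error $O(\sigma^2m)=o(1/q)$ (Raskutti, Wainwright and Yu, 2011), and its support contains $S$.
\end{rmk}

\begin{rmk}
Computational barriers for sparse canonical correlation were studied by Gao, Ma and Zhou (2017) and Laha and Mukherjee (2021). Xie and Huang (2026) connect them with testing linear functionals in regression. Part (a) is a calculation of this standard type, and part (b) ties the two sparsities to $q$ and $m$. For $m$ of order $q$ we recover the quadratic barrier of Kelner et al.\ (2024) and Buhai et al.\ (2024).
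\end{rmk}

\begin{rmk}
The lower bound concerns the sample size. We do not know whether the factor $m$ in the prediction error is needed when $n$ is much larger than $qm\log p$. We also do not know whether $qm$ remains optimal for irrelevant proxies when $m$ is much larger than $\sqrt q$.
\end{rmk}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of Proposition~\ref{prop:fail}}

Let $b$ minimize $\frac12\|y-Xb\|_2^2+\lambda_0\|b\|_1$, and put $u=(y-Xb)/\lambda_0$. Then $\|X^\T u\|_\infty\le1$, and $X_j^\T u=\sign(b_j)$ whenever $b_j\ne0$. Since $e$ is a fixed combination of $X_4,\dots,X_p$, the quantity $|e^\T u|$ is bounded uniformly in $\nu$ and $\lambda_0$.

Suppose $b_1b_2\ne0$. Then
\[ \sign(b_1)+\sign(b_2)=y^\T u=\|b\|_1+\lambda_0\|u\|_2^2>0, \]
so $y^\T u=2$. Hence $X_3^\T u=\sqrt n(2+\nu e^\T u)/\|X_1+X_2+\nu e\|_2$. As $\nu\to0$ this tends, uniformly in $\lambda_0$, to $2\sqrt n/\|X_1+X_2\|_2>1$. For small $\nu$ this contradicts $\|X^\T u\|_\infty\le1$. \qed

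\section{Proof of Proposition~\ref{prop:gauss}}

Both conditions pass to subsets of the columns. It is therefore enough to prove them for $X^0$, with all columns regarded as clean. We use three known facts.
\begin{itemize}
\item For $n\ge r$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. The upper bound holds for all $r$ (Davidson and Szarek, 2001).
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ or more with probability at most $e^{-t^2/2}$.
\item Any $L$ real polynomials of degree at most $d$ in $l$ variables, with $L\ge l\ge2$, take at most $(50dL/l)^l$ sign patterns in $\{-,0,+\}^L$ (Warren, 1968; in this form, Matou\v sek, 2002, Theorem 6.2.1).
\end{itemize}

\emph{Condition (C.2).} We have $n\ge K_3m^2\log p$. By Bernstein's inequality and a union bound, $\max_{a,b}|C_{ab}-\Sigma_{ab}|\le\Lambda/(2m)$ with probability at least $1-p^{-3}$. On this event $\tr(CM)\le\Lambda/2+\Lambda/2$ for every $M$ in (C.2).

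\emph{Condition (C.1) for one subspace.} Write $X^0=G\Sigma^{1/2}$ with $G$ standard Gaussian. Fix $i\in\{1,m\}$. Spaces of dimension less than $i$ satisfy the condition trivially, so fix a dimension $r$ with $i\le r\le\min(5i,p)$. For an $n\times r$ matrix $G'$ with singular values $\sigma_1\ge\dots\ge\sigma_r$, put
\[ F(G')=\Big\{\sum_{a=1}^r\big(\tfrac78\sqrt n-\sigma_a\big)_+^2\Big\}^{1/2}. \]
By Mirsky's inequality, $F$ is $1$-Lipschitz in Frobenius norm. For standard Gaussian $G'$ its median is $0$ when $K_3$ is large. If $\sigma_{r-i+1}\le\frac34\sqrt n$, then $F\ge\sqrt{in}/8$. So for each fixed orthogonal projector $\Pi$ of rank $r$,
\begin{equation}\label{eq:fixed}
\Pr\{\sigma_{r-i+1}(G\Pi)\le\tfrac34\sqrt n\}\le e^{-in/128}.
\end{equation}

\emph{A net of subspaces.} A space of dimension $r$ spanned by $s$-sparse vectors has a $p\times r$ basis matrix $U$ with $s$-sparse columns. Fix sets of size $\min(s,p)$ containing the supports of these columns. There are at most $p^{rs}$ choices, and $U$ then has $l=r\min(s,p)$ free entries. Let
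\[ \Pi_U=\Sigma^{1/2}U(U^\T\Sigma U)^{-1}U^\T\Sigma^{1/2}. \]
For $1\le a,b\le p$ and integers $|h|\le12p^2$, the function
\[ \det(U^\T\Sigma U)\,\{(\Pi_U)_{ab}-h/(12p^2)\} \]
is a polynomial of degree at most $2r$ in the free entries. There are at most $25p^4$ such polynomials, so they have at most $(2500p^4)^{rs}$ sign patterns.

If two full-rank matrices have the same pattern, their projectors differ by at most $1/(12p^2)$ in each entry, and hence by at most $1/(12p)$ in operator norm. Choose one projector for each pattern attained at full rank. Over all $r$ and all supports, this gives a deterministic net of size at most $\exp(K\,is\log p)$. No bound on the conditioning of $U$ is needed.

\emph{Conclusion.} For large $K_3$, \eqref{eq:fixed} and a union bound show that, except with probability $2e^{-n/256}$, every net point has $\sigma_{r-i+1}(G\Pi)>\frac34\sqrt n$, for both values of $i$. Except with probability $2e^{-n/2}$, we also have $\|G\|\le3\sqrt{np}$. Then, for every $U$,
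\[ \sigma_{r-i+1}(G\Pi_U)\ge\tfrac34\sqrt n-3\sqrt{np}/(12p)\ge\tfrac12\sqrt n. \]
So the range of $U$ has a subspace of codimension $i-1$ on which $\|Zu\|_2\ge\frac12\|\Sigma^{1/2}u\|_2\ge\kappa\|u\|_2$. For large $K_3$, the failure probabilities sum to at most $p^{-2}$. \qed

\section{Proof of Proposition~\ref{prop:design}}

Assume $K_1\ge6400$. In this section the constants $K$ do not depend on $K_1$, which is fixed at the end. The first three lemmas analyze Steps 1, 2(a) and 2(b).

\begin{lem}\label{lem:filter}
Step 1 ends after at most $4m+1$ programs, with $|J|\le4m$. Every $m$-sparse $u$ with $u_J=0$ satisfies $\|Zu\|_2\le2\sqrt\Lambda\|u\|_2$.
\end{lem}

\begin{proof}
If $u$ is an $m$-sparse unit vector with $u_J=0$, then $uu^\T$ is feasible, so $\|Zu\|_2^2\le\omega$. At termination this gives the second claim. At every stage it also shows that the block of $C$ on $D\setminus J$ has norm at most $\omega$.

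Let $M$ be a maximizer at a stage with $\omega>4\Lambda$. A positive semidefinite matrix is dominated by twice its block diagonal part for the partition $(D,D^c)$. Applying this to $C$ and using (C.2),
\[ \omega\le2\omega\tr(M_{DD})+2\Lambda. \]
Hence $\tr(M_{DD})\ge1/4$, so at least a quarter of each increase in the scores falls on $D$. Therefore $|J|\le\sum_jc_j\le4\sum_{j\in D}c_j\le4m$. Each update adds an index to $J$, which bounds the number of programs.
\end{proof}

\begin{lem}\label{lem:weights}
Step 2(a) ends after $O\{p\log(2q/\delta)\}$ halvings. Its output satisfies $J\subseteq H$, $|H|\le400qr$ and
\begin{equation}\label{eq:flat}
\|Wh\|_\infty\le(\|Wh\|_2+\delta\|h\|_2)/(10\sqrt q)\qquad\text{for all }h\in\mL.
\end{equation}
\end{lem}

\begin{proof}
Since $\ell_j\le w_j^2/\delta^2$, a weight is halved only while it exceeds $\delta/(10\sqrt q)$. This bounds the number of halvings.

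Halving $w_j$ decreases $Q^\T(W^2+\delta^2I)Q$. It therefore divides $\ell_j$ by at most $4$ and does not decrease any other leverage. At the end, each $j\in H$ has $\ell_j>1/(400q)$. Since $\sum_j\ell_j\le r$, we get $|H|\le400qr$.

By Cauchy--Schwarz, $w_j^2h_j^2\le\ell_j(\|Wh\|_2^2+\delta^2\|h\|_2^2)$ for $h\in\mL$, which gives \eqref{eq:flat}. If some $j\in J$ had $w_j=1$, then \eqref{eq:flat} would fail for $h=e_j$.
\end{proof}

\begin{lem}\label{lem:lift}
For $r\ge1$, a matrix $V$ satisfying \eqref{eq:lift} can be computed with $O(p\log p)$ matrix operations.
\end{lem}

\begin{proof}
For a probability vector $\pi$, put $\eta_j=1/p+\pi_j$, so that $\sum_j\eta_j=2$. Define
\[ a_j=2\rho^2w_j^2/\eta_j,\qquad A=C+\delta^2I+\diag(a), \]
\[ B=Q^\T A^{-1}Q,\qquad V=A^{-1}QB^{-1/2}. \]
Let $V_j$ be the $j$th row of $V$. Cauchy--Schwarz gives $N_w(v)^2\le v^\T Av$. Since $V^\T AV=I$, the first part of \eqref{eq:lift} holds for every $\pi$.

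Suppose in addition that
\begin{equation}\label{eq:stop}
a_j\|V_j\|_2^2\le2r\eta_j\qquad\text{for all }j.
\end{equation}
Then $a_j\|V_j\|_2\le2\sqrt r\rho w_j$. Given $v$, take $\theta=V^\T Av=B^{-1/2}Q^\T v$. This satisfies $Q^\T V\theta=Q^\T v$. Using $V^\T(C+\delta^2I)V\preceq I$,
\[ \|\theta\|_2\le\|V^\T(C+\delta^2I)v\|_2+\sum_ja_j\|V_j\|_2|v_j|
\le\|v\|_\delta+2\sqrt r\rho\|Wv\|_1\le3\sqrt rN_w(v). \]

It remains to achieve \eqref{eq:stop}. Start with uniform $\pi$. Whenever an index $j$ violates \eqref{eq:stop}, replace $\pi$ by $(1-\zeta)\pi+\zeta e_j$, where $\zeta=1/(4p)$. We follow $\det B$ as a function of $\eta$.

First replace $\eta$ by $\eta'=\eta+\zeta e_j$. This subtracts $g\,e_je_j^\T$ from $A$, where $g=a_j\zeta/(\eta_j+\zeta)\ge4a_j\zeta/(5\eta_j)$. By the Sherman--Morrison formula, $A^{-1}$ increases by at least $gA^{-1}e_je_j^\T A^{-1}$. So $\det B$ is multiplied by at least
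\[ 1+g\|V_j\|_2^2\ge1+8r\zeta/5. \]
The actual new value of $\eta$ is at least $(1-\zeta)\eta'$ in each coordinate. Passing to it from $\eta'$ multiplies $\det B$ by at least $(1-\zeta)^r\ge1-r\zeta$. Since $r\zeta\le1/4$, the whole update multiplies $\det B$ by at least $1+r\zeta/5$.

No $\eta_j$ ever exceeds $p$ times its initial value, so $\det B$ grows by at most $p^r$ in total. There are thus at most $40p\log p$ updates.
\end{proof}

Call $w$ \emph{admissible} if $|H|\le s/2$. The next lemma uses Maurey's sampling argument (Pisier, 1981).

\begin{lem}\label{lem:sparse}
Let $w$ be admissible. For every $v$ there is $\tilde v$ with $\tilde v_D=v_D$ and $\tilde v_{D^c}$ $s$-sparse such that
\[ \|v-\tilde v\|_2\le N_w(v),\qquad\|Z\tilde v\|_2\le2\sqrt\Lambda N_w(v). \]
Consequently, every clean $u$ satisfies $\|u\|_2\le(\tau/2)N_w(u)$.
\end{lem}

\begin{proof}
Let $v'=v_{(H\cup D)^c}$. If $v'=0$, take $\tilde v=v$. Otherwise let $Y$ be the average of $s/2$ independent vectors, each equal to $\|v'\|_1\sign(v'_j)e_j$ with probability $|v'_j|/\|v'\|_1$. Then $EY=v'$. By (C.2), clean columns have $\|Z_j\|_2^2\le\Lambda$. Hence
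\[ E\big\{\|Y-v'\|_2^2+\|Z(Y-v')\|_2^2/\Lambda\big\}\le4\|v'\|_1^2/s\le N_w(v)^2. \]
Take a realization that meets this bound and put $\tilde v=v-v'+Y$. It has the stated properties.

If $u$ is clean, then $\tilde u$ is clean and $s$-sparse. Condition (C.1) with $i=1$ gives $\|u\|_2\le(1+2\sqrt\Lambda/\kappa)N_w(u)\le(\tau/2)N_w(u)$.
\end{proof}

We now show that the list stays short, even though its members were found under different weights.

\begin{lem}\label{lem:list}
At the start of each round the list has at most $4m$ vectors. Hence $r\le8m$, $|H|\le3200qm$, and all weights produced by Step 2(a) are admissible. There are at most $4m\log_2(1/\delta)+1$ rounds.
\end{lem}

\begin{proof}
The second sentence follows from the first by Lemmas~\ref{lem:filter} and~\ref{lem:weights}. We prove the first by induction. Consider the list $v^1,\dots,v^t$ after the deletions in some round. By the induction hypothesis $t\le4m+1\le5m$, and each $v^a$ satisfies $N_w(v^a)\le1$ for some admissible $w$ depending on $a$.

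Let $U$ have columns $v^a$, and let $\tilde U$ have the columns $\tilde v^a$ given by Lemma~\ref{lem:sparse}. Then
\[ \|U-\tilde U\|_F\le\sqrt t,\qquad\|Z\tilde U\|_F\le2\sqrt{\Lambda t}. \]
Apply (C.1) with $i=m$ to the span of the vectors $\tilde v^a_{D^c}$, and let $E$ be the resulting subspace. Define
\[ \Theta=\{\theta\in\R^t:(\tilde U\theta)_D=0,\ (\tilde U\theta)_{D^c}\in E\}. \]
Then $\dim\Theta\ge t-2m$, and $\|\tilde U\theta\|_2\le\|Z\tilde U\theta\|_2/\kappa$ on $\Theta$. With $\Pi$ the orthogonal projector onto $\Theta$,
\[ \|U\Pi\|_F\le\sqrt t+2\sqrt{\Lambda t}/\kappa\le\tau\sqrt t/2. \]

Let $\bar U$ be $U$ with the rows in $J$ set to zero. By the deletion rule, each column of $\bar U$ is at distance at least $\tau$ from the span of the others. The row norms of the pseudoinverse $\bar U^+$ are the reciprocals of these distances, so $\|\bar U^+\|_F\le\sqrt t/\tau$. Therefore
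\[ t-2m\le\tr\Pi=\tr(\bar U^+\bar U\Pi)\le\|\bar U^+\|_F\|U\Pi\|_F\le t/2. \]
This gives $t\le4m$ and completes the induction.

To count the rounds, put $\Psi=\det(\bar U^\T\bar U)^{1/2}/\tau^t$, with $\Psi=1$ for the empty list. An addition multiplies $\Psi$ by more than $2$, and a deletion increases it. Each listed vector has Euclidean norm at most $1/\delta$, so $\Psi\le\delta^{-4m}$ at the end of every round. Hence there are at most $4m\log_2(1/\delta)$ additions.
\end{proof}

From now on $w$, $P$ and $V$ are those of the last round, and $N=N_w$.

\begin{lem}\label{lem:approx}
For every $v$,
\[ \|(I-P)v\|_\infty\le2\tau N(v),\qquad\|(I-P)v\|_2\le K\sqrt m\,N(v). \]
\end{lem}

\begin{proof}
Each of the first $p$ candidates is within $2\tau$ of $\mL$, so each of the $p$ maxima in Step 2(c) is at most $2\tau$. By symmetry and homogeneity this gives the first inequality. The last candidate gives $\|(I-P)V\|\le2\tau$.

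Let $N(v)=1$ and choose $\theta$ as in \eqref{eq:lift}. Since $r\le8m$, we have $\|\theta\|_2\le9\sqrt m$. Put $u=v-V\theta$. Then $N(u)\le10\sqrt m$ and $Pu=0$. In particular $u_J=0$, and
\begin{equation}\label{eq:u}
u=(I-P)v-(I-P)V\theta,\qquad\|(I-P)V\theta\|_2\le18\tau\sqrt m.
\end{equation}
On the set $D$, bound the first term in \eqref{eq:u} coordinatewise and the second in Euclidean norm. This gives
\[ \|u_D\|_2\le2\tau\sqrt m+18\tau\sqrt m=20\tau\sqrt m. \]
By Lemma~\ref{lem:filter}, $\|Zu_D\|_2\le K\sqrt m$.

Removing $u_D$ from $u$ cannot increase the last two terms in the definition of $N$. Hence
\[ N(u_{D^c})\le N(u)+\|Zu_D\|_2\le K\sqrt m. \]
The vector $u_{D^c}$ is clean, so Lemma~\ref{lem:sparse} gives $\|u_{D^c}\|_2\le K\sqrt m$. Thus $\|u\|_2\le K\sqrt m$, and \eqref{eq:u} yields the second inequality.
\end{proof}

\begin{proof}[Completion of the proof of Proposition~\ref{prop:design}]
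Only \eqref{eq:nsp} and \eqref{eq:sup} remain. Apply \eqref{eq:flat} to $h=Pv$. By Lemma~\ref{lem:approx} and $\delta\|Pv\|_2\le N(v)$,
\begin{equation}\label{eq:Pv}
\|WPv\|_\infty\le\{\|Wv\|_2+K\sqrt mN(v)\}/(10\sqrt q).
\end{equation}
Let $\mu=\max_{|T|\le q}\|(Wv)_T\|_2$. Write $v=Pv+(I-P)v$. By \eqref{eq:Pv} and Lemma~\ref{lem:approx},
\[ \mu\le\|Wv\|_2/10+K\sqrt mN(v). \]
Outside its $q$ largest entries, $Wv$ has entries of size at most $\|Wv\|_1/q$. So $\|Wv\|_2\le\mu+\|Wv\|_1/\sqrt q$. Combining the two bounds,
\begin{equation}\label{eq:mu}
\mu\le\frac{\|Wv\|_1}{9\sqrt q}+K\sqrt mN(v),\qquad
\|Wv\|_2\le\frac{10\|Wv\|_1}{9\sqrt q}+K\sqrt mN(v).
\end{equation}
Now $N(v)\le\|v\|_\delta+\rho\|Wv\|_1$ and $\rho\sqrt{qm}=2/\sqrt{K_1}$. Fix $K_1$ so large that $2K/\sqrt{K_1}\le1/8$ for the constant $K$ in \eqref{eq:mu}. Since $\|(Wv)_T\|_1\le\sqrt q\mu$ and $1/9+1/8<1/4$, we obtain \eqref{eq:nsp}.

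Finally, insert the second bound of \eqref{eq:mu} into \eqref{eq:Pv}, and add the first bound of Lemma~\ref{lem:approx}. As $m\le q$, this gives $\|Wv\|_\infty\le\|Wv\|_1/(9q)+KN(v)$, which implies \eqref{eq:sup}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sign}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights depend only on $X$. Put $\xi=\epsilon/\sqrt n$, and let $\Pi_H$ be the projector onto the span of the columns in $H$. Since $J\subseteq H$, Lemma~\ref{lem:filter} gives $\|Z_j\|_2\le2\sqrt\Lambda$ for $j\notin H$. By Gaussian tail bounds, with probability at least $1-2p^{-2}$,
\begin{gather*}
\|\Pi_H\xi\|_2\le\sigma\{\sqrt s+(6\log p)^{1/2}\}/\sqrt n\le\lambda\sqrt s,\\
\max_{j\notin H}|Z_j^\T(I-\Pi_H)\xi|\le2\sigma(6\Lambda\log p/n)^{1/2}\le\lambda/4.
\end{gather*}
On this event, $\xi^\T Zv\le\lambda\sqrt s\|Zv\|_2+(\lambda/4)\|Wv\|_1$ for every $v$.

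Take $v=\hat\beta-\beta$. The optimality condition in Step 3 gives
\[ \|v\|_\delta^2\le\xi^\T Zv-\delta^2\beta^\T v+\lambda(\|W\beta\|_1-\|W\hat\beta\|_1). \]
The middle term is at most $\lambda\|v\|_\delta$, because $\delta\|\beta\|_2\le\lambda$. By \eqref{eq:nsp},
\[ \|W\beta\|_1-\|W\hat\beta\|_1\le2\|(Wv)_S\|_1-\|Wv\|_1\le-\tfrac12\|Wv\|_1+K\sqrt{qm}\|v\|_\delta. \]
Since $s=K_1qm$, these bounds give
\[ \|v\|_\delta^2+(\lambda/4)\|Wv\|_1\le K\lambda\sqrt{qm}\,\|v\|_\delta. \]
Hence $\|v\|_\delta\le K\lambda\sqrt{qm}$ and $\|Wv\|_1\le K\lambda qm$. By \eqref{eq:sup}, $\|Wv\|_\infty\le K\lambda\sqrt{qm}$. Since $w_j=1$ outside $H$, both error bounds hold for a suitable $K_2$. The claims about $\mA$ follow from its definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
On the event of Theorem~\ref{thm:main}, (C.3) gives $\mA=H\cup S$. The set $H\cup S$ does not depend on $\epsilon$ and has at most $s$ elements. For $j$ in this set, let $R_j$ be the component of $X_j$ orthogonal to the other columns of the set.

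If $R_j=0$, removing $j$ leaves the fit unchanged. Otherwise it raises the residual sum of squares by
\[ \big(\beta_j\|R_j\|_2+R_j^\T\epsilon/\|R_j\|_2\big)^2. \]
Except with probability $p^{-2}$, all these noise terms are at most $\sigma(6\log p)^{1/2}$ in absolute value. For $j\in S$ we have $\|R_j\|_2\ge\gamma_j>0$. By (C.3), Step 4 retains exactly $S$.

The columns in $S$ are linearly independent, since $\gamma_j>0$ on $S$. The error of the $j$th least squares coefficient on $S$ is centered normal with standard deviation at most $\sigma/\gamma_j$. Except with probability $p^{-2}$, each error is at most $\sigma(6\log p)^{1/2}/\gamma_j<|\beta_j|$. All signs are then correct.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Regard $u$ and $v$ as orthogonal unit vectors in the joint space of $(z,x)$. Given $(D,T)$, an observation has covariance $I+A$, where $A=\varrho(uv^\T+vu^\T)$ and $\|A\|<1$. Let $L_A$ be the likelihood ratio of $n'$ such observations against $\mathbb Q$. For a second matrix $A'$ of this form, a Gaussian integral gives
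\[ E_{\mathbb Q}L_AL_{A'}=\det(I-AA')^{-n'/2}=(1-t)^{-n'},\qquad t=\varrho^2(u^\T u')(v^\T v'). \]

The Ornstein--Uhlenbeck operator with parameter $\zeta\in(0,1)$ multiplies Hermite components of degree $i$ by $\zeta^i$, and it maps $L_A$ to $L_{\zeta^2A}$. Compare coefficients of $\zeta$ in $(1-\zeta^2t)^{-n'}$. The components of $L_A$ and $L_{A'}$ of degree $2l$ have inner product $\binom{n'+l-1}{l}t^l$, and the odd components vanish. Averaging over independent $A$ and $A'$, and applying Cauchy--Schwarz,
\begin{equation}\label{eq:ld}
(E_{\mathbb P}f-E_{\mathbb Q}f)^2\le\operatorname{var}_{\mathbb Q}(f)\sum_{l=1}^d\binom{n'+l-1}{l}E\,t^l.
\end{equation}

The overlaps $I_1=|D\cap D'|$ and $I_2=|T\cap T'|$ are independent hypergeometric variables, with means $1$ and $k^2/q^3\le1/(4q)$. Also $0\le t\le(1+I_1)I_2/(km)$. Comparison with the binomial distribution (Hoeffding, 1963, Theorem 4) gives $Ee^{I_j}\le\exp\{(e-1)EI_j\}$. Hence, for $l\ge1$,
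\[ E(1+I_1)^l\le l!\,e^{e},\qquad EI_2^l\le l!\,(Ee^{I_2}-1)\le l!\,\frac5{4q}. \]
Use $\binom{n'+l-1}{l}\le(n'+d)^l/l!$ and $l!\le d^l$. The $l$th term of the sum in \eqref{eq:ld} is then at most
\[ \frac{19}q\Big\{\frac{d(n'+d)}{km}\Big\}^l\le\frac{19}q\,2^{-l}. \]
Summing over $l$ proves (a).

\emph{Part (b).} Under the alternative, given $(D,T)$ and $x$, the vector $z$ is normal with mean $\varrho(v^\T x)u$ and precision matrix
\[ (I-\varrho^2uu^\T)^{-1}=I+(m+1)(\sigma^{-2}-1)uu^\T. \]
Conditioning also on $z_1,\dots,z_{m^2}$ gives
\[ z_0=a\,v^\T x-b\sum_{j\in D}z_j+\epsilon,\qquad b=1-\sigma^2,\qquad a=\frac{\varrho(1+mb)}{\sqrt{m+1}}. \]
Here $\epsilon\sim N(0,\sigma^2)$ is independent of $(z_1,\dots,z_{m^2},x)$. For $q\ge2$ we have $3/4\le b\le1$ and $1/2\le a\le\sqrt{m+1}$.

Use $(z_1,\dots,z_{m^2},x)$ as the $p$ predictors. Those outside $D$ are independent standard normal variables. The response $y=z_0$ gives a model in $\mathcal M$ with $k+m\le q$ relevant variables. If $m^2\le q/2$, use instead
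\[ y=z_0+b\sum_{j=1}^{m^2}z_j=a\,v^\T x+b\sum_{1\le j\le m^2,\ j\notin D}z_j+\epsilon. \]
This gives a model in $\mathcal M_0$ with $k+m^2-m\le q$ relevant variables. Neither response requires knowledge of $D$ or $T$.

Run the screening procedure on the first $n$ observations. If it exceeds its time bound or returns more than $n/2$ indices, replace its output by the empty set. Call the result $\mA$. Fit least squares on $\mA$ using the next $n$ observations, and predict the response of the last one. Reject $\mathbb Q$ if the absolute prediction error is at most $\sqrt\sigma$.

Under $\mathbb Q$, the last value of $z_0$ is standard normal and independent of every other term in the prediction error. The size is therefore at most $\sqrt\sigma$.

Under $\mathbb P$, we have $S\subseteq\mA$ with probability at least $1/2$. Given $(D,T)$ and such a set $\mA$, the mean squared prediction error of Gaussian least squares is
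\[ \sigma^2\Big(1+\frac{|\mA|}{n-|\mA|-1}\Big)\le3\sigma^2. \]
By Markov's inequality, the power is at least $1/2-3\sigma$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74.
\item Bar-Yehuda, R. and Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms} 2.
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\item Buhai, R.-D. (2025). Lasso and partially-rotated designs. arXiv:2505.11093.
\item Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}.
\item B\"uhlmann, P. and Meier, L. (2008). Discussion of ``One-step sparse estimates in nonconcave penalized likelihood models''. \emph{Ann. Statist.} 36.
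\item Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
\item Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{ITCS}.
\item d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.
\item Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
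\item Holmgren, J. and Wein, A. (2021). Counterexamples to the low-degree conjecture. \emph{ITCS}.
\item Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12.
\item Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
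\item Laha, N. and Mukherjee, R. (2021). On support recovery with sparse CCA: information theoretic and computational limits. arXiv:2108.06463.
\item Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\item Matou\v sek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58.
\item Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\item Wynn, H. (1970). The sequential generation of $D$-optimum experimental designs. \emph{Ann. Math. Statist.} 41.
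\item Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Yang, Y., Zhu, J. and George, E. I. (2018). MSP: a multi-step screening procedure for sparse recovery. arXiv:1812.00331.
\item Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.} 11.
\item Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7.
\end{list}}

\end{document}
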